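# Sharp Wasserstein bounds for the statistical finite element posterior, uniform in the number and accuracy of the sensors

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A PDE model of a physical system and measurements of that system each carry information which the other lacks. The statistical finite element method (statFEM) of Girolami et al. [1] merges the two. The unknown forcing is given a Gaussian distribution, the finite element method (FEM) turns this into a Gaussian prior for the solution, and the prior is conditioned on sensor readings. The resulting posterior differs from the one which the true solution operator would give. A user needs to know by how much, and whether the mesh must be refined when more sensors, or better ones, are installed.

Let $h$ be the mesh size, $s$ the number of sensors and $\epsilon$ their noise level. Papandreou [2, Theorems 4.1 and 4.2] gives $\mathcal O(h)$ bounds on the Wasserstein distance between the two priors and between the two posteriors, and asks how the latter depends on $\epsilon$. Papandreou, Cockayne, Girolami and Duncan [3] improve the prior rate to $\mathcal O(h^2)$ and state the same rate for linear functionals of the posterior. They leave open whether it holds for the full posterior [3, Remark 3]. In both works the posterior constants depend on the sensors and the noise. Karvonen, Cirak and Girolami [4] track this dependence for the posterior mean, and in their bound the FEM error is multiplied by $s^{3/2}/\epsilon$.

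We bound the distance between the full posteriors jointly in $h$, $s$ and $\epsilon$. The governing quantity is $N=sh^d$, which is proportional to the number of sensors per element. For quasi-uniform point sensors in dimension $d\le3$ and Matérn forcing of smoothness $\alpha$, the root mean square distance $\mathcal W$ between the posteriors satisfies

$$
\mathcal W\le Ch^2\times\begin{cases}\ell, & N\le N_0,\\ 1+h^{2+\alpha}/\epsilon, & N_0<N<N_1,\\ 1, & N\ge N_1,\end{cases}
\qquad
\ell:=\begin{cases}1,& d=1,\\ \log(2+1/N),& d=2,3.\end{cases}
\tag{1}
$$

The constants $C,N_0,N_1$ do not depend on $h$, $s$ or $\epsilon$. Small noise therefore amplifies the FEM error only when the sensor spacing is comparable to the mesh size. We show that running statFEM with noise level $\max(\epsilon,h^2)$ removes even this amplification. We also obtain bounds for each fixed data vector, for arbitrary Gaussian forcing and for randomly placed sensors.

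These bounds are sharp. The factor $h^2$ is always necessary, the middle case of (1) is attained on every sufficiently fine mesh, and the logarithm is attained when $d=2$. The rate $\mathcal O(h^2)$ asked for in [3] thus holds in one dimension and for dense or random sensors. For fixed point sensors in the plane it is false, and the worst-case rate is exactly $h^2\log(1/h)$.

Section 2 reviews earlier work. Section 3 proves a perturbation bound for general Gaussian models, and Section 4 applies it to statFEM. Section 5 lists what remains open. The longer computations are in the Appendix.

## 2 Overview of Background Material

General stability theorems for posteriors, such as those of Sprungk [5], have constants which deteriorate as the posterior concentrates. This is the regime of interest here. For finite element approximations of Matérn priors, Sanz-Alonso and Yang give mesh sizes, depending on the sample size, which preserve contraction rates [6], and they analyse approximate kriging [7]. Those results measure the distance to a true function. We measure the distance between the two posteriors and impose no relation between $h$ and $s$.

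We couple the posteriors through Matheron's rule. Wilson et al. [8] use this rule to obtain Wasserstein bounds when the prior sample is approximated and the update is exact. In statFEM the update is perturbed too, and we treat it with projector identities of the kind used by Wedin [9] for pseudo-inverses. The averaged distance $\mathcal W$ is a conditional Wasserstein distance in the sense of [10].

Sampling inequalities and lower bounds for kernel matrices are standard in scattered data approximation [11, 12]. We need versions for the FEM prior. They do not follow from the usual ones by perturbing the kernel, because the perturbation can be far larger than the smallest eigenvalue of the kernel matrix.

The logarithm in (1) enters through the interior estimates of Schatz and Wahlbin [13, 14]. That pointwise FEM errors can carry a logarithm is due to Haverkamp [15] and Andreev [16], and to Kopteva [17] in three dimensions. Our planar example repeats Andreev's mesh defect, as described in [17], periodically. Lower bounds for piecewise polynomial approximation appear in [18]. The middle case of (1) resembles the instability of least squares with barely enough samples [19]. Enlarging the noise to absorb discretization error is an idea of Kaipio and Somersalo [20].

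## 3 General Framework

### 3.1 Two Gaussian models

Let $\mathcal H$ and $Z$ be separable Hilbert spaces and let $\zeta$ be a standard Gaussian white noise on $Z$. For $i=1,2$ consider an unknown $u_i\in\mathcal H$ and an observation $\mathbf v_i\in\mathbb R^s$ given by

$$u_i=m_i+T_i\zeta,\qquad \mathbf v_i=b_i+L_i\zeta .$$

Here $T_i:Z\to\mathcal H$ is Hilbert–Schmidt and $L_i:Z\to\mathbb R^s$ is bounded and onto. Model 1 is the true model and model 2 is its approximation. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert space and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. With $\Delta m=m_1-m_2$, and likewise for the other symbols, put

$$e^2:=\mathbb E\|u_1-u_2\|^2=\|\Delta m\|^2+\|\Delta T\|_{HS}^2,\qquad \eta^2:=\mathbb E|\mathbf v_1-\mathbf v_2|^2=|\Delta b|^2+\|\Delta L\|_{HS}^2 .$$

### 3.2 Conditioning on observational data

Let $\Gamma_i=L_iL_i^*$ and let $\lambda_i^2$ be its smallest eigenvalue. Define

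$$L_i^+=L_i^*\Gamma_i^{-1},\qquad P_i=I-L_i^+L_i,\qquad G_i=T_iL_i^+ .$$

Then $\|L_i^+\|=1/\lambda_i$, and $P_i$ is the orthogonal projection onto $\ker L_i$. In the decomposition $u_i=m_i+G_i(\mathbf v_i-b_i)+T_iP_i\zeta$ the last term is independent of $\mathbf v_i$. The posterior of model $i$ given data $\mathbf v$ is therefore

$$\mu_i^{\mathbf v}=\operatorname{Law}\big(m_i+G_i(\mathbf v-b_i)+T_iP_i\zeta\big).\tag{2}$$

Let $W$ be the 2-Wasserstein distance on $\mathcal H$. We give both posteriors the same data, drawn from the true model, and set

$$\mathcal W^2:=\mathbb E\,W^2\big(\mu_1^{\mathbf v_1},\mu_2^{\mathbf v_1}\big).$$

**Proposition 3.1.** We have

$$\mathcal W\le e+\|G_2\|\,\eta+\sqrt2\,\|T_2P_2\|\min\{\eta/\lambda_1,\sqrt s\}.\tag{3}$$

Moreover, for every $\mathbf v\in\mathbb R^s$,

$$W^2(\mu_1^{\mathbf v},\mu_2^{\mathbf v})\le\big(1+|\Gamma_1^{-1/2}(\mathbf v-b_1)|^2\big)\,\mathcal W^2.\tag{4}$$

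*Proof:* For $\mathbf v=b_1+L_1z$ the posterior means differ by $\Delta_0+Dz$, where

$$\Delta_0=\Delta m-G_2\Delta b,\qquad D=(G_1-G_2)L_1 .$$

Let $W_0$ be the distance between the centred posteriors, which does not depend on $\mathbf v$. Then

$$W^2(\mu_1^{\mathbf v},\mu_2^{\mathbf v})=\|\Delta_0+Dz\|^2+W_0^2,\qquad \mathcal W^2=\|\Delta_0\|^2+\|D\|_{HS}^2+W_0^2.\tag{5}$$

Taking $z=L_1^+(\mathbf v-b_1)$ and applying Cauchy–Schwarz gives (4).

Now put $Q=I-P_1$, $X=\Delta T-G_2\Delta L$ and $Y=T_2P_2Q$. Since $T_2-G_2L_2=T_2P_2$, we have $T_1-G_2L_1=X+T_2P_2$. Multiplying on the right by $Q$ and by $P_1$ gives, respectively,

$$D=XQ+Y,\qquad T_1P_1-T_2P_2=XP_1-Y .$$

Using the same $\zeta$ for both models in (2) shows that $W_0\le\|T_1P_1-T_2P_2\|_{HS}$. By (5) and Minkowski's inequality,

$$\mathcal W\le\big(\|\Delta_0\|^2+\|X\|_{HS}^2\big)^{1/2}+\sqrt2\,\|Y\|_{HS}\le e+\|G_2\|\eta+\sqrt2\,\|Y\|_{HS}.$$

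The projection $Q$ has rank $s$, so $\|Y\|_{HS}\le\|T_2P_2\|\sqrt s$. Also $Q=L_1^*(L_1^+)^*$ and $P_2L_2^*=0$. Hence $Y=T_2P_2(\Delta L)^*(L_1^+)^*$ and $\|Y\|_{HS}\le\|T_2P_2\|\eta/\lambda_1$. ■

## 4 Statistical FEM for an Elliptic Boundary Value Problem

We consider

$$\mathcal Lu:=-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$

where $f\sim\mathcal N(\bar f,K)$ is a Gaussian element of $\mathcal H=L^2(\Omega)$.

**Assumption 1** The domain $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded convex polytope, and $a$ is Lipschitz with $a\ge a_{\min}>0$. The meshes are conforming, simplicial and quasi-uniform: each simplex has diameter at most $h\le1$ and contains a ball whose radius is a fixed multiple of $h$.

Fix $r\ge2$ such that $K^{1/2}$ is bounded from $L^2(\Omega)$ to $H^{r-2}(\Omega)$. The choice $r=2$ is always allowed. Positive constants $c,C$ may depend on $\Omega,a,\bar f,K,r$ and the constants in the assumptions. They never depend on $h$, $s$, $\epsilon$, or the particular mesh and sensors.

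### 4.1 The true model and the FEM model

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. Let $R_h$ be the projection onto $V_h$ which is orthogonal for $\tilde a(w,\phi)=\int_\Omega a\nabla w\cdot\nabla\phi$. For $w\in H^2\cap H^1_0$ we have

$$\|w\|_{H^2}\le C\|\mathcal Lw\|,\qquad \|w-R_hw\|^2+h^d\sum_\tau\|w-R_hw\|_{L^\infty(\tau)}^2\le Ch^4\|w\|_{H^2}^2,\tag{6}$$

where $\tau$ runs over the simplices. The first estimate is $H^2$ regularity on convex domains [21, Theorem 3.2.1.2]. The second combines the usual $L^2$ error bound with the local interpolation and inverse estimates [22].

The sensors $y_1,\dots,y_s\in\Omega$ report $u(y_j)$ with independent $\mathcal N(0,\epsilon^2)$ errors. We divide all readings by $\sqrt s$, which does not affect the posteriors, and set $Sw=s^{-1/2}(w(y_j))_{j\le s}$. Let $\epsilon_1=\epsilon$, let $\epsilon_2$ be the noise level used by statFEM, and put $\sigma_i=\epsilon_i/\sqrt s$. Unless stated otherwise $\epsilon_2=\epsilon>0$, and we then write $\sigma$ for both $\sigma_i$.

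In Section 3 we take $Z=L^2(\Omega)\oplus\mathbb R^s$ and, for $z=(z',\xi)$,

$$m_1=\mathcal L^{-1}\bar f,\qquad T_1z=\mathcal L^{-1}K^{1/2}z',\qquad m_2=R_hm_1,\qquad T_2=R_hT_1,$$

$$b_i=Sm_i,\qquad L_iz=ST_iz+\sigma_i\xi .$$

Then $\mu_1^{\mathbf v}$ and $\mu_2^{\mathbf v}$ are the posteriors compared in [2, 3]. Directly from the definitions,

$$\Gamma_i=(ST_i)(ST_i)^*+\sigma_i^2I,\qquad \lambda_i\ge\sigma_i,\qquad SG_i=I-\sigma_i^2\Gamma_i^{-1}.\tag{7}$$

Since $\mathbb E\|f\|^2<\infty$, (6) gives $\mathbb E\|u_1\|_{H^2}^2\le C$, $\|T_2\|\le C$ and $e\le Ch^2$. Finally,

$$\eta^2=\eta_h^2+(\epsilon_1-\epsilon_2)^2,\qquad\text{where}\quad \eta_h^2:=\frac1s\sum_{j=1}^s\mathbb E\,(u_1-u_2)(y_j)^2 .$$

### 4.2 Stability of the FEM update

Our first lemma controls a FEM solution by its values at the sensors, whatever the ratio of sensor spacing to mesh size. It is proved in Section 6.1.

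**Lemma 4.1.** Let Assumption 1 hold. Suppose that every ball $B(x,\varrho)$ with $x\in\bar\Omega$ contains at least $\theta s\varrho^d$ sensors, where $\theta,\varrho>0$. There are $c_0$ and $C$, which depend on $\theta$ but not on $\varrho$, such that

$$\|R_hw\|\le C\big(|SR_hw|+\chi\varrho^r\|\mathcal Lw\|_{H^{r-2}}\big)$$

for all $w\in H^2\cap H^1_0$ with $\mathcal Lw\in H^{r-2}$. Here $\chi=0$ if $\varrho\le c_0h$, and $\chi=1$ otherwise.

Take $w=T_1z$, so that $R_hw=T_2z$ and $SR_hw=L_2z-\sigma_2\xi$. The lemma gives

$$\|T_2z\|\le C\big(|L_2z|+(\sigma_2+\chi\varrho^r)\|z\|\big).$$

Choosing first $z=L_2^+\mathbf v$ and then $z\in\ker L_2$, we obtain

$$\|G_2\|\le C(1+\chi\varrho^r/\lambda_2),\qquad \|T_2P_2\|\le C(\sigma_2+\chi\varrho^r).\tag{8}$$

When $\epsilon_2=\epsilon$, (3) therefore becomes

$$\mathcal W\le Ch^2+C\Big(1+\frac{\chi\varrho^r}{\min(\lambda_1,\lambda_2)}\Big)\eta_h .\tag{9}$$

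It remains to estimate $\eta_h$ and $\lambda_i$. Put $\delta=s^{-1/d}$, so that $N=(h/\delta)^d$.

**Assumption 2 (quasi-uniform sensors)** For a fixed $q\ge1$, the open balls $B_j=B(y_j,\delta/q)$ are disjoint and lie in $\Omega$, and the balls $B(y_j,q\delta)$ cover $\bar\Omega$.

Any fixed set of distinct sensors satisfies this for some $q$. Under Assumption 2, Lemma 4.1 applies with $\varrho=q\delta$ and $\theta=q^{-d}$, and $\chi=0$ whenever $N\ge N_1:=(q/c_0)^d$.

**Assumption 3 (Matérn-type forcing)** The coefficient $a$ is smooth on $\bar\Omega$, the mean $\bar f$ is Hölder continuous on $\bar\Omega$, and $r=2+\alpha+d/2$ with $\alpha>0$. The operator $K^{1/2}$ maps $L^2(\Omega)$ onto $H^{r-2}(\Omega)$.

The range of $K^{1/2}$ is the reproducing kernel Hilbert space of the forcing. The last condition thus holds for the Matérn kernel of smoothness $\alpha$ [12, Chapter 10].

**Lemma 4.2.** Under Assumptions 1 and 2, every $w\in H^2\cap H^1_0$ satisfies

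$$|S(w-R_hw)|\le Ch^2(1+N^{-1/2})\|w\|_{H^2},\tag{10}$$

and so $\eta_h\le Ch^2(1+N^{-1/2})$. If Assumption 3 also holds, even with "into" in place of "onto", then $\eta_h\le Ch^2\ell$.

*Proof:* The balls $B_j$ are disjoint, so by comparing volumes a simplex contains at most $C(1+N)$ sensors. By (6), $|S(w-R_hw)|^2\le Cs^{-1}(1+N)h^{4-d}\|w\|_{H^2}^2$, which is (10). The last claim is proved in Section 6.2. ■

**Lemma 4.3.** Under Assumptions 1–3 we have $\lambda_1^2\ge\sigma_1^2+c\delta^{2r}$. There is a constant $0<N_0<\min(1,N_1)$ such that also $\lambda_2^2\ge\sigma_2^2+c\delta^{2r}$ whenever $N\le N_0$.

*Proof:* Fix $\psi\in C_c^\infty(B(0,1))$ with $\psi(0)=1$. Given $\mathbf v\in\mathbb R^s$, let

$$w(x)=\sqrt s\,\sum_jv_j\,\psi\big(q(x-y_j)/\delta\big).$$

Then $Sw=\mathbf v$. The supports are disjoint, so $\|w\|_{H^k}\le C\delta^{-k}|\mathbf v|$ for integers $k\ge0$, and by interpolation for real $k\geq0$. By Assumption 3 and the open mapping theorem, $w=T_1z$ for some $z$ with $\|z\|\le C\delta^{-r}|\mathbf v|$. For $N\le1$, (10) gives

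$$|ST_2z-\mathbf v|\le Ch^2N^{-1/2}\delta^{-2}|\mathbf v|=CN^{2/d-1/2}|\mathbf v| .$$

As $d\le3$, this is at most $|\mathbf v|/2$ when $N\le N_0$ and $N_0$ is small. Hence for $i=1$, and for $i=2$ when $N\le N_0$,

$$\tfrac12|\mathbf v|^2\le (ST_iz)\cdot\mathbf v\le C\delta^{-r}|\mathbf v|\,\|(ST_i)^*\mathbf v\| .$$

The claims follow from (7). ■

### 4.3 Upper bounds on the Wasserstein distance between the two posteriors

We can now prove the main result.

**Theorem 4.1.** Let Assumptions 1–3 hold.

(a) The bound (1) holds for all $h$, $s$ and $\epsilon>0$.

(b) If statFEM uses the noise level $\epsilon_2=\max(\epsilon,h^2)$, then $\mathcal W\le Ch^2\ell$ for all $h$, $s$ and $\epsilon>0$.

In (b), the data and the true posterior keep the original noise level $\epsilon$.

*Proof:* (a) Lemma 4.2 gives $\eta_h\le Ch^2\ell$, and $\ell\le C$ when $N>N_0$. We bound the fraction in (9), where $\varrho=q\delta$. It vanishes for $N\ge N_1$, and it is bounded for $N\le N_0$ by Lemma 4.3. In between, $\delta\le Ch$ and $\lambda_i\ge\sigma=\epsilon\delta^{d/2}$. The fraction is then at most $C\delta^{2+\alpha}/\epsilon\le Ch^{2+\alpha}/\epsilon$.

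(b) If $\epsilon\ge h^2$, this follows from (a). Otherwise $\epsilon_2=h^2$ and $\eta\le\eta_h+h^2\le Ch^2\ell$.

By (8), $\|G_2\|\le C$. Indeed, $\chi=0$ for $N\ge N_1$, Lemma 4.3 applies for $N\le N_0$, and in between $\delta^r/\sigma_2=\delta^{2+\alpha}/h^2\le C$.

For the last term of (3) we use $\|T_2P_2\|\le C(\sigma_2+\delta^r)$. If $\sigma_2\le\delta^r$, Lemma 4.3 gives $\|T_2P_2\|\eta/\lambda_1\le C\eta$. If $\sigma_2>\delta^r$, then $\|T_2P_2\|\sqrt s\le C\sigma_2\sqrt s=Ch^2$. ■

*Remark.* The data need not come from the true Bayesian model. For fixed distinct sensors and any fixed $\mathbf v$, (4) and Lemma 4.3 give $W(\mu_1^{\mathbf v},\mu_2^{\mathbf v})=\mathcal O(h^2\ell)$ as $h\to0$, uniformly in $\epsilon$. This is the quantity bounded by $\mathcal O(h)$ in [2, Theorem 4.2].

If instead the data are noisy values of the solution with a deterministic forcing $\bar f+K^{1/2}z'$, then (5) gives

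$$\mathbb E\,W^2=\|\Delta_0+D(z',0)\|^2+\|D(0,\cdot)\|_{HS}^2+W_0^2\le(1+\|z'\|^2)\,\mathcal W^2 .$$

This is the type of data considered in [4]. Under our assumptions the factor $s^{3/2}/\epsilon$ found there is thus replaced by the factor in (1). ♦

Much of Theorem 4.1 survives without any condition on the Gaussian forcing.

**Theorem 4.2.** Let Assumption 1 hold.

(a) For arbitrary sensors, $\mathcal W\le C(h^2+\sqrt s\,\eta_h/\epsilon)$.

(b) Under Assumption 2, $\mathcal W\le Ch^2+C(1+s^{1/2-r/d}/\epsilon)\,\eta_h$. If also $N\ge N_1$, then $\mathcal W\le Ch^2$ for every $\epsilon>0$.

(c) If the sensors are drawn independently from a density on $\Omega$ which lies between two positive constants, then

$$(\mathbb E\,\mathcal W^2)^{1/2}\le Ch^2\Big(1+\frac{\sqrt s}{\epsilon}\Big(\frac{\log 2s}{s}\Big)^{r/d}\Big)\le Ch^2\Big(1+\frac1\epsilon\Big).$$

*Proof:* For (a), insert $\|G_2\|\le C/\sigma$, $\|T_2P_2\|\le C$ and $\lambda_1\ge\sigma$ in (3). Part (b) follows from (9), $\lambda_i\ge\sigma$ and Lemma 4.2.

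For (c), let $F(y)=\mathbb E(u_1-u_2)(y)^2$. Then $\eta_h^2=s^{-1}\sum_jF(y_j)$ and $\mathbb EF(y_j)\le Ce^2\le Ch^4$. For bounded $s$, part (a) suffices. We may therefore assume that $s\ge2$ and $\varrho:=M(s^{-1}\log 2s)^{1/d}\le1$, with a constant $M$ chosen below.

Let $\mathcal A_j$ be the event that every ball $B(x,\varrho)$, $x\in\bar\Omega$, contains at least $\theta s\varrho^d$ sensors other than $y_j$. Cover $\bar\Omega$ by at most $C\varrho^{-d}$ balls of radius $\varrho/2$ centred in $\bar\Omega$. Each has probability at least $c\varrho^d$ by convexity, and every $B(x,\varrho)$ contains one of them. For a small fixed $\theta$ and a large fixed $M$, Chernoff's bound gives

$$\mathbb P(\mathcal A_j^c)\le C\varrho^{-d}\exp(-cs\varrho^d)\le C\varrho^{2r}.$$

Let $\kappa=1+\varrho^r/\sigma$ if the hypothesis of Lemma 4.1 holds, and $\kappa=1/\sigma$ otherwise. By (9) and (a), $\mathcal W\le C(h^2+\kappa\eta_h)$. For each $j$ we have $\kappa\le1+(\varrho^r+\mathbf 1_{\mathcal A_j^c})/\sigma$, and this bound is independent of $y_j$. Hence $\mathbb E[\kappa^2F(y_j)]\le Ch^4(1+\varrho^{2r}/\sigma^2)$. Averaging over $j$ proves the first inequality. The second holds because $r/d>1/2$. ■

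*Remark.* For the squared exponential kernel used in [3], any $r$ is allowed. With smooth $a$ and Hölder $\bar f$, part (b) and Lemma 4.2 give $\mathcal W\le Ch^2\ell\,(1+s^{1/2-r/d}/\epsilon)$.

The argument in [2] treats $S$ as bounded on $L^2(\Omega)$, which point evaluation is not. For observation maps which are bounded on $L^2(\Omega)$ we have $\eta\le\|S\|e$. The proof of (a) then gives the rate $\mathcal O(h^2)$, and shape regularity of the mesh is enough. ♦

### 4.4 Lower bounds on the Wasserstein distance between the two posteriors

Each factor in (1) is needed.

**Theorem 4.3.** Let Assumption 1 hold.

(a) If $f$ is not almost surely zero, there is $h_0>0$ such that $\mathcal W\ge ch^2$ for all $h\le h_0$, all sensors and all $\epsilon_1,\epsilon_2>0$.

(b) Let Assumption 3 hold and let $\bar f\ne0$. There are $q$ and $h_0$ with the following property. For every mesh with $h\le h_0$ and every $\epsilon>0$, there are sensors satisfying Assumption 2, with $c\le N\le C$, for which

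$$\mathcal W\ge ch^2(1+h^{2+\alpha}/\epsilon).$$

(c) Let $\Omega=(0,1)^2$, $a=1$ and $\bar f=1$, and let Assumption 3 hold. There is $p_0$ with the following property. For integers $n\ge2$ and $p\ge p_0$, place the sensors at the $s=(n-1)^2$ points of $\Omega\cap n^{-1}\mathbb Z^2$. Then there is a mesh of right isosceles triangles with $h=\sqrt2/(np)$ such that, for all $\epsilon\le\delta^{2+\alpha}$,

$$\mathcal W\ge W(\mu_1^{b_1},\mu_2^{b_1})\ge ch^2\log(2+1/N).$$

*Proof:* Parts (b) and (c) are proved in Sections 6.3 and 6.4. For (a), note that $\mu_2^{\mathbf v}$ is carried by $V_h$, so that

$$W^2(\mu_1^{\mathbf v},\mu_2^{\mathbf v})\ge\int\operatorname{dist}(u,V_h)^2\,\mu_1^{\mathbf v}(\mathrm du).$$

Averaging over the data gives $\mathcal W^2\ge\mathbb E\operatorname{dist}(u_1,V_h)^2$.

Let $\Pi$ denote averaging over each simplex. On a simplex $\tau$, let $\pi_2$ be a quadratic with Hessian $\Pi\nabla^2u_1$. By scaling on the inscribed ball, the $L^2(\tau)$ distance from $\pi_2$ to the affine functions is at least $ch^2\|\Pi\nabla^2u_1\|_{L^2(\tau)}$. By Poincaré's inequality, applied twice, the distance from $u_1-\pi_2$ to the affine functions is at most $Ch^2\|(I-\Pi)\nabla^2u_1\|_{L^2(\tau)}$. Summing squares and taking expectations, we get

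$$h^{-2}\mathcal W\ge c\big(\mathbb E\|\Pi\nabla^2u_1\|^2\big)^{1/2}-C\big(\mathbb E\|(I-\Pi)\nabla^2u_1\|^2\big)^{1/2}.$$

As $h\to0$, $\Pi\to I$ strongly on $L^2(\Omega)$, uniformly over the meshes. By dominated convergence the right side tends to $c(\mathbb E\|\nabla^2u_1\|^2)^{1/2}$. This is positive, since the only affine function in $H^1_0(\Omega)$ is zero. ■

*Remark.* Take $n=2$ and $\epsilon=1$ in (c), so that there is a single sensor at the centre of the square. Section 6.4 shows that $|\Delta b|\ge ch^2\log(1/h)$. The operators $G_i$ can now be identified with functions, and $G_2\to G_1\neq0$ in $L^2(\Omega)$ as $h\to0$. For the data $b_1$, the posterior means of the fixed functional $\langle G_1,\cdot\rangle$ thus differ by

$$|\langle G_1,\Delta m-G_2\Delta b\rangle|\ge ch^2\log(1/h)$$

for small $h$. For point sensors in the plane, the rate stated in [3, Theorem 4] therefore also needs the logarithm. ♦

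## 5 Conclusions and Open Questions

Theorems 4.1 and 4.3 answer the questions on the posterior raised in [2] and [3]. With quasi-uniform sensors, Matérn forcing and the noise level $\max(\epsilon,h^2)$, the discretization error of the full posterior lies between $ch^2$ and $Ch^2\ell$ for small $h$. The mesh can therefore be chosen from the target accuracy alone, and it need not be refined when sensors are added or improved. Without this noise floor, the error on a fixed mesh can be arbitrarily large, even for quasi-uniform sensors.

Several questions remain. We have not shown that the logarithm is necessary when $d=3$, although [17] suggests that it is. Uniformity as $\epsilon\to0$ for sparse sensors was proved only for Matérn-type forcing. Graded meshes, random coefficients and time-dependent problems are not covered by Theorem 4.1.

## 6 Appendix

### 6.1 Proof of Lemma 4.1

We first show that

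$$\|w\|_{H^j}\le C\|w\|^{1-j/r}\|\mathcal Lw\|_{H^{r-2}}^{j/r},\qquad j=1,2.\tag{11}$$

Because of corners, $w$ need not belong to $H^r(\Omega)$, so we interpolate $g=\mathcal Lw$ instead. For real $k$, let $H^k(\Omega)$ be the space of restrictions from $H^k(\mathbb R^d)$. On a Lipschitz domain there is one extension operator which is bounded from $H^k(\Omega)$ to $H^k(\mathbb R^d)$ for every real $k$ [23]. Hölder's inequality for the Fourier transform of the extension gives

$$\|g\|\le C\|g\|_{H^{-2}}^{1-2/r}\|g\|_{H^{r-2}}^{2/r}.$$

Extend $w$ by zero, and extend $a$ to a bounded Lipschitz function. For $\psi\in H^2(\mathbb R^d)$,

$$\Big|\int a\nabla w\cdot\nabla\psi\Big|=\Big|\int w\,\nabla\cdot(a\nabla\psi)\Big|\le C\|w\|\|\psi\|_{H^2}.$$

Hence $\|g\|_{H^{-2}}\le C\|w\|$. With (6) this proves (11) for $j=2$. The case $j=1$ follows from $\|w\|_{H^1}^2\le C\|w\|\|g\|$.

Next take a maximal $\varrho$-separated set $\{x_k\}\subset\bar\Omega$. The convex sets $U_k=B(x_k,\varrho)\cap\bar\Omega$ cover $\bar\Omega$ with bounded overlap. For continuous $\phi$ define the seminorm

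$$\omega(\phi)^2=\varrho^d\sum_k(\operatorname{osc}_{U_k}\phi)^2 .$$

On $U_k$, $\phi^2$ is at most twice its mean over the sensors in $U_k$ plus twice the squared oscillation. There are at least $\theta s\varrho^d$ such sensors, so

$$\|\phi\|\le C\big(|S\phi|+\omega(\phi)\big).\tag{12}$$

Suppose that $\varrho\le h$ and $\phi\in V_h$. Then $\operatorname{osc}_{U_k}\phi\le2\varrho\|\nabla\phi\|_{L^\infty(U_k)}$, and each simplex meets at most $C(h/\varrho)^d$ of the sets $U_k$. With the inverse estimate, this gives $\omega(\phi)\le C\varrho\|\nabla\phi\|\le C(\varrho/h)\|\phi\|$. For $\varrho\le c_0h$ with $c_0\le1$ small, this term is absorbed by the left side of (12). This proves the case $\chi=0$.

Now let $\varrho>c_0h$. Each simplex meets a bounded number of the sets $U_k$, so (6) gives

$$\omega(w-R_hw)\le C\varrho^{d/2}h^{2-d/2}\|w\|_{H^2}\le C\varrho^2\|w\|_{H^2}.$$

Extend $w$ to $\mathbb R^d$ boundedly in both $H^1$ and $H^2$. On a ball $B$ of radius $\varrho$, the Sobolev and Poincaré inequalities give

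$$\varrho^{d/2}\operatorname{osc}_Bw\le C\big(\varrho\|\nabla w\|_{L^2(B)}+\varrho^2\|\nabla^2w\|_{L^2(B)}\big).$$

Thus $\omega(w)\le C(\varrho\|w\|_{H^1}+\varrho^2\|w\|_{H^2})$. Apply (12) to $R_hw$ and use $\|w-R_hw\|\le C\varrho^2\|w\|_{H^2}$ to obtain

$$\|R_hw\|+\|w\|\le C|SR_hw|+C\big(\varrho\|w\|_{H^1}+\varrho^2\|w\|_{H^2}\big).$$

By (11) and Young's inequality, the last term is at most $\|w\|+C\varrho^r\|\mathcal Lw\|_{H^{r-2}}$. Cancelling $\|w\|$ completes the proof. ■

### 6.2 Proof of the bound $\eta_h\le Ch^2\ell$ in Lemma 4.2

Choose $\beta\in(0,1)$ so that $\bar f\in C^\beta(\bar\Omega)$ and $H^{r-2}(\Omega)$ embeds in $C^\beta(\bar\Omega)$. For each $y$,

$$\mathbb E(u_1-u_2)(y)^2=\Delta m(y)^2+\sup_{\|z\|\le1}(\Delta Tz)(y)^2.\tag{13}$$

It therefore suffices to estimate $w-R_hw$ for $w=m_1$ and for $w=T_1z$ with $\|z\|\le1$. All these functions satisfy $\|\mathcal Lw\|_{C^\beta}\le C$.

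Let $d=1$, let $I_h$ be nodal interpolation and put $\phi=R_hw-I_hw$. On each element $\phi'$ is constant and $(w-I_hw)'$ has mean zero. With $a_\tau$ the mean of $a$ on $\tau$,

$$\tilde a(\phi,\phi)=\sum_\tau\int_\tau(a-a_\tau)(w-I_hw)'\phi'\le Ch^2\|w\|_{H^2}\|\phi'\|.$$

Thus $\|\phi\|_{L^\infty}\le C\|\phi'\|\le Ch^2$. The equation gives $\|w''\|_{L^\infty}\le C$, so also $\|w-I_hw\|_{L^\infty}\le Ch^2$. Hence $\eta_h\le Ch^2$.

For $d=2,3$ we use the following form of the interior estimate of Schatz and Wahlbin ([13, Section 5], [14, Theorem 1.1]), in which the comparison function is the nodal interpolant. For smooth $a$ and quasi-uniform meshes there are $C_0\ge2$ and $C$ such that, whenever $B(y,2\varrho)\subset\Omega$ and $\varrho\ge C_0h$,

$$|(w-R_hw)(y)|\le Ch^2\log(\varrho/h)\,\|\nabla^2w\|_{L^\infty(B(y,\varrho))}+C\varrho^{-d/2}\|w-R_hw\|_{L^2(B(y,\varrho))}.\tag{14}$$

Take $y=y_j$ and $\varrho=\delta/(2q)$. If $\varrho<C_0h$, then $N\ge c$ and (10) suffices. We may therefore assume that (14) applies, and then $\log(\varrho/h)\le C\ell$.

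Let $\pi$ be the affine function for which $w-\pi$ and its gradient have mean zero on $B_j$. Then

$$\|w-\pi\|_{L^2(B_j)}\le C\varrho^2\|w\|_{H^2(B_j)},\qquad |\nabla\pi|\le C\varrho^{-d/2}\|w\|_{H^1(B_j)},$$

and $\mathcal L(w-\pi)=\mathcal Lw+\nabla a\cdot\nabla\pi$. Local boundedness and the interior Schauder estimate [24, Theorem 8.17 and Corollary 6.3], rescaled to $B_j$, give

$$\|\nabla^2w\|_{L^\infty(B(y_j,\varrho))}\le C\varrho^{-2-d/2}\|w-\pi\|_{L^2(B_j)}+C\|\mathcal L(w-\pi)\|_{C^\beta(B_j)}\le C\big(1+\varrho^{-d/2}\|w\|_{H^2(B_j)}\big).$$

Insert this in (14), and the result in (13), noting that $\varrho^{-d}\le Cs$. The suprema over $z$ are the squared operator norms of $T_1:Z\to H^2(B_j)$ and $\Delta T:Z\to L^2(B_j)$. Bounding these by Hilbert–Schmidt norms yields

$$\mathbb E(u_1-u_2)(y_j)^2\le Ch^4\ell^2\big(1+s\,\mathbb E\|u_1\|_{H^2(B_j)}^2\big)+Cs\,\mathbb E\|u_1-u_2\|_{L^2(B_j)}^2 .$$

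The balls $B_j$ are disjoint, so averaging over $j$ gives $\eta_h^2\le Ch^4\ell^2+Ce^2\le Ch^4\ell^2$. ■

### 6.3 Proof of Theorem 4.3(b)

We place the sensors in collinear triples, with two in one simplex and the third just across a facet. To reproduce the curvature of $m_1$ along a triple, a function in $V_h$ then needs a large kink.

*The sensors.* By interior regularity $m_1\in C^2(\Omega)$, and $m_1$ is not affine because $\bar f\neq0$. Choose a unit vector $\mathbf e$ and a ball $U\Subset\Omega$ on which $|\partial_{\mathbf e}^2m_1|\ge c$. Let $x_1,\dots,x_n$ be a maximal $10h$-separated subset of $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge10h\}$. For small $h$, convexity shows that every point of $\bar\Omega$ is within $Ch$ of this set. Hence $n\asymp h^{-d}$.

Let $\tau_i$ be a simplex containing $x_i$. Its projection along $\mathbf e$ has $(d-1)$-dimensional measure at least $ch^{d-1}$, so it has a facet with outward unit normal $\mathbf n_i$ satisfying $\mathbf n_i\cdot\mathbf e\ge c$. Let $p_i$ be the barycentre of this facet and $\tau_i'$ the simplex on its other side. By quasi-uniformity, $D_i:=B(p_i,2\gamma h)\subset\tau_i\cup\tau_i'$ for a fixed $\gamma>0$. For $t\in(0,\frac12]$ place sensors at

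$$p_i+(t-j)\gamma h\,\mathbf e,\qquad j=0,1,2,\quad i=1,\dots,n .$$

Then $s=3n$, $N\asymp1$, and Assumption 2 holds. The constant $q$ and all constants below are independent of $t$.

The closed sets $\tau_i\cup\tau_i'$ are disjoint and do not meet $\partial\Omega$. On each of them a function $\phi\in V_h$ has the form

$$\phi(x)=\pi_i(x)+\beta_i\big(\mathbf n_i\cdot(x-p_i)\big)_+,\tag{15}$$

and the affine functions $\pi_i$ and the numbers $\beta_i$ can be prescribed freely. The second difference of $\phi$ along the $i$-th triple equals $\beta_i\,t\gamma h\,(\mathbf n_i\cdot\mathbf e)$.

*A lower bound for $\lambda_2$.* Given $\mathbf v\in\mathbb R^s$, we construct $\phi\in V_h$ with $S\phi=\mathbf v$. Choose $\pi_i$, depending only on $\mathbf e\cdot x$, to match the two readings in $\tau_i$. Choose $\beta_i$ to match the third, and set all other nodal values to zero. The nodal values on $\tau_i\cup\tau'_i$ are at most $C\sqrt s/t$ times the norm of the corresponding three entries of $\mathbf v$. Hence $\|\phi\|\le C|\mathbf v|/t$.

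Let $\{\phi_l\}$ be the nodal basis. By affine transfer from a reference simplex, choose smooth functions $\psi_l$, each compactly supported inside one simplex containing node $l$, such that

$$\int\psi_l\phi_{l'}=\mathbf 1_{l=l'},\qquad \|\psi_l\|_{H^k}\le Ch^{-k-d/2}\quad(k=0,1,2,\dots).$$

The forcing $g=\sum_l\tilde a(\phi,\phi_l)\psi_l$ has FEM solution $\phi$. The inverse estimate gives $\sum_l\tilde a(\phi,\phi_l)^2\le Ch^{d-4}\|\phi\|^2$, and at most $d+1$ of the supports overlap. Thus $\|g\|_{H^k}\le Ch^{-k-2}\|\phi\|$ for integers $k\geq0$, and by interpolation for $k=r-2$.

By Assumption 3, $\mathbf v=L_2(z',0)$ for some $z'$ with $\|z'\|\le Ch^{-r}|\mathbf v|/t$. It follows that $\lambda_2\ge c\,th^r$.

*The posterior means.* Put $t=M\sigma h^{-r}$, which is comparable to $M\epsilon/h^{2+\alpha}$. The constants $M$ and $t_0\le\frac12$ are fixed below. If this value exceeds $t_0$, then $h^{2+\alpha}/\epsilon\le C$. In that case we use the sensors with $t=\frac12$, and part (a) proves the claim.

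Assume now that $t\le t_0$. For the data $b_1=Sm_1$, the true posterior mean is $m_1$ and the statFEM posterior mean is $\phi=m_2+G_2\Delta b$. By (7) and (10),

$$|Sm_1-S\phi|=|\sigma^2\Gamma_2^{-1}\Delta b|\le CM^{-2}h^2 .$$

A fixed fraction of the triples lie in $U$, and along these the second difference of $m_1$ is at least $ch^2$ in modulus. Fix $M$ so large that the second differences of $\phi$ also have root mean square at least $ch^2$. In terms of (15) this says that

$$t^2h^{2+d}\sum_i\beta_i^2\ge ch^4 .$$

By scaling, the $L^2(D_i)$ distance from $\phi$ to the affine functions is $c|\beta_i|h^{1+d/2}$. For $m_1$ this distance is at most $Ch^2\|m_1\|_{H^2(D_i)}$. By (5),

$$\mathcal W\ge\|m_1-\phi\|\ge ch^2/t-Ch^2 .$$

If $t_0$ is small enough, the right side is at least $ch^2/(2t)$, which proves the claim. ■

### 6.4 Proof of Theorem 4.3(c)

The sensors satisfy Assumption 2 with $q=4$, and $N\asymp p^{-2}$. It suffices by (5) to show that $\|\Delta_0\|\ge ch^2\log p$.

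*The error at the sensors.* Divide $\Omega$ into squares of side $1/(np)$ and cut each along a diagonal. In mesh I all diagonals are parallel. In mesh II they are parallel within each of the $n^2$ blocks of side $1/n$, and their direction alternates between blocks as on a chessboard.

Both meshes have the same stiffness matrix $A$. Its quadratic form is the sum of the squared differences across horizontal and vertical edges. The load $\int\phi_l$ is $h^2/12$ times the number of triangles at node $l$. This number is 6 at every interior node, except at the sensors in mesh II, where it is 4 or 8. The nodal vectors of the two FEM means $m_2^{\rm I}$ and $m_2^{\rm II}$ thus differ by $\frac{h^2}6A^{-1}\varsigma$, where $\varsigma$ is $\pm1$ at the sensors and zero elsewhere.

Let $p'=\lfloor p/2\rfloor$, and define a nodal vector $\psi$ as follows. At a node $k<p'$ grid steps from the sensor $y_j$ in the maximum norm, set

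$$\psi=\varsigma(y_j)\Big(1-\frac{\log(1+k)}{\log(1+p')}\Big),$$

and set $\psi=0$ elsewhere. Around each sensor there are $4(2k+1)$ edges between layers $k$ and $k+1$. Hence

$$\psi^TA\psi\le s\sum_{k<p'}\frac{4(2k+1)}{(k+1)^2\log^2(1+p')}\le\frac{Cs}{\log p}.$$

Since $\varsigma^T\psi=s$, two applications of Cauchy–Schwarz give

$$s\,|S(m_2^{\rm II}-m_2^{\rm I})|\ge\frac{h^2}6\,\varsigma^TA^{-1}\varsigma\ge\frac{h^2}{6}\,\frac{(\varsigma^T\psi)^2}{\psi^TA\psi}\ge c\,s\,h^2\log p .$$

By the triangle inequality, one of the two meshes has $|\Delta b|\ge ch^2\log p$. We use that mesh.

*Transfer to the posterior.* Take $p_0$ so large that $N\le N_0$. Let $w=T_1L_2^+\Delta b$, so that $G_2\Delta b=R_hw$. The condition on $\epsilon$ says that $\sigma\le\delta^r$. By (7) and Lemma 4.3,

$$|SR_hw|\ge(1-\sigma^2/\lambda_2^2)|\Delta b|\ge c|\Delta b|,\qquad \|\mathcal Lw\|_{H^{r-2}}\le C\delta^{-r}|\Delta b| .$$

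By (11), the second estimate implies

$$\delta^2\|w\|_{H^2}\le C\|w\|^{1-2/r}|\Delta b|^{2/r}.\tag{16}$$

The scaled Sobolev inequality on the disjoint balls $B_j$ gives $|Sw|\le C(\|w\|+\delta^2\|w\|_{H^2})$. From (10) we have $|S(w-R_hw)|\le C\delta^2\|w\|_{H^2}$. Therefore

$$|\Delta b|\le C\|w\|+C\|w\|^{1-2/r}|\Delta b|^{2/r}.$$

As $r>2$, Young's inequality gives $|\Delta b|\le C\|w\|$. Then (16) gives $\delta^2\|w\|_{H^2}\le C\|w\|$. Using (6) and $h^2=N\delta^2$, we find for large $p_0$ that

$$\|G_2\Delta b\|\ge\|w\|-Ch^2\|w\|_{H^2}\ge(1-CN)\|w\|\ge c|\Delta b| .$$

Hence $\|\Delta_0\|\ge\|G_2\Delta b\|-\|\Delta m\|\ge ch^2\log p-Ch^2$. Increasing $p_0$ once more completes the proof. ■
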